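# Recognising the Markov networks of min-based possibilistic independence is NEXPTIME-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Fonck's possibilistic conditional independence relations are graphoids, so every possibility distribution has a Markov network. We ask which graphs arise in this way. With a Lukasiewicz-like or a product-like T-norm, all of them do. With the minimum operator, we prove that the question is NEXPTIME-complete, both for arbitrary finite frames and for binary variables with possibility degrees 0 and 1. For the first two types of conjunction, it is NEXPTIME-hard once the number of distinct degrees is bounded by any constant $t\ge2$. We also determine the graphs that are perfect maps of a min-based relation.

## 1 Introduction

A knowledge-base over many variables is usually designed in two steps. A graph of direct dependences is drawn first, and numerical information is then attached to it.

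In probability theory the first step cannot go wrong: every undirected graph displays exactly the independences of some distribution (GEIGER & PEARL (1993)).

FONCK (1994) defined conditional independence for possibility distributions and showed that it is a graphoid for three types of conjunction. She concluded that it can be used to build Markov networks. This leads from a distribution to a graph. Here we study how far the passage can be reversed.

For the minimum operator, some graphs are the network of no distribution. Our main result is that recognising the possible graphs is NEXPTIME-complete, although the input is only an adjacency matrix. In particular, and without any complexity assumption, neither the possible nor the impossible graphs have certificates that can be checked in polynomial time.

Later work has mostly addressed other questions. VEJNAROVÁ (2000) compares Markov properties and factorization for a related notion of independence. Her example on a four-cycle, which is that of MOUSSOURIS (1974), is one of our building blocks. Known negative results, such as those of STUDENÝ (1993) and LI (2022), concern implications between independence statements.

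The edges of a min-based network turn out to be the *separable pairs* of variables of a discrete function. These have been studied since Breitbart and Chimev (see SHTRAKOV & DAMYANOV (2015)), and we claim no novelty for the elementary Properties 1 and 2 below. Other NEXPTIME-complete problems on explicitly given graphs come from the dynamics of Boolean networks (BRIDOUX, GADOULEAU, KUTNER & RICHARD (2026)). We know of no earlier lower bound for the problem considered here.

Section 2 recalls the definitions and section 3 describes min-based networks locally. Section 4 contains the main theorem and the description of perfect maps. The other conjunctions are examined in section 5, and section 6 concludes.

## 2 Independence relations and Markov networks

Let $\mathbb X$ be a finite set of variables with non-empty finite frames $\Omega_v$. A *distribution* is a map $\pi:\Omega_{\mathbb X}\to[0,1]$ with maximum 1. Its marginals $\pi_A$ are obtained by maximisation.

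A *conjunction* is a continuous non-decreasing operation $c$ on $[0,1]$ with neutral element 1 and absorbing element 0. It gives the conditional distributions
$$\pi_{A|B}=\sup\{s: c(s,\pi_B)\le\pi_{A\cup B}\}.$$
Besides $c=\min$, we consider the *Lukasiewicz-like* and *product-like* T-norms. They are the conjugates of $\max(0,a+b-1)$ and of $ab$ by an increasing bijection $\varphi$ of $[0,1]$.

**Definition 1** (FONCK (1994)) For disjoint $A,B,C$, we write $(A,B,C)\in I^c_\pi$ when $\pi_{A|B\cup C}=\pi_{A|C}$ and $\pi_{B|A\cup C}=\pi_{B|C}$.

We use the following results of that paper (its Properties 2 and 4 to 8).

- **(F1)** $(A,B,C)\in I^{\min}_\pi$ if and only if $\pi_{A\cup B\cup C}=\min(\pi_{A\cup C},\pi_{B\cup C})$ and $\pi_C=\max(\pi_{A\cup C},\pi_{B\cup C})$.
- **(F2)** Let $h=\varphi(\pi)$ if $c$ is Lukasiewicz-like, and $h=\log\varphi(\pi)$ if $c$ is product-like and $\pi>0$. Then $(A,B,C)\in I^c_\pi$ if and only if $h_{A\cup B\cup C}+h_C=h_{A\cup C}+h_{B\cup C}$.
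- **(F3)** For the three types of conjunction, $I^c_\pi$ is a graphoid.

**Definition 2** The *Markov network* $G^c_\pi$ is the graph on $\mathbb X$ in which $u$ and $v$ are adjacent when $(\{u\},\{v\},\mathbb X\setminus\{u,v\})\notin I^c_\pi$.

For a graphoid, $(A,B,C)\in I^c_\pi$ whenever $C$ separates $A$ from $B$ in $G^c_\pi$ (PEARL & PAZ (1987)). When the converse also holds, the graph is a *perfect map* of the relation.

We write $N(u)$ for the set of neighbours of $u$. A *clique* is any set of pairwise adjacent vertices.

## 3 Local structure of min-based networks

Fixing all the variables except $u$ gives a *$u$-line* of $\pi$. Fixing all except $u$ and $v$ gives a *$uv$-plane*. The variable $u$ is *active* at a point $x$ if the $u$-line through $x$ is not constant.

**Property 1** The following are equivalent:

1. $u$ and $v$ are adjacent in $G^{\min}_\pi$;
2. some $uv$-plane depends on both variables;
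3. $u$ and $v$ are active at a common point.

Moreover, whether $u$ is active at $x$ depends only on $x_{N(u)}$. When it is active, so does the $u$-line through $x$.

*Proof.* Let $g$ be a plane, with marginals $g_1$ and $g_2$. The second equation in (F1) says that $g_1$ or $g_2$ is constantly equal to $\max g$. The first then says that $g$ equals the other marginal. Conversely, both equations hold if $g$ depends on at most one variable. Thus 1 and 2 are equivalent. So are 2 and 3, since every row of a plane meets every column.

If $u$ is active at $x$ and $v\notin N(u)\cup\{u\}$, the $uv$-plane through $x$ depends on $u$ alone. Changing $x_v$ therefore preserves the $u$-line. Such variables $v$ can be changed one after the other. ∎

**Example 1** Two non-adjacent, non-isolated vertices of $G^{\min}_\pi$ have a common neighbour, since otherwise they could be made active together. So the path on four vertices is not a min-based network.

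Once two values of $u$ are chosen, $\Delta_uF$ denotes the difference between the corresponding restrictions of a function $F$. We say that $F$ *respects* a graph if $\Delta_u\Delta_vF=0$ for all distinct non-adjacent $u,v$ and all choices of values. In that case $\Delta_uF$ depends only on $N(u)$. If moreover each variable is either fixed or limited to two values named 0 and 1 (possibly equal), every monomial of the resulting multilinear polynomial is a clique.

**Property 2**

1. For every map $\psi$ from $[0,1]$ to the field $\mathbb F_2$, the function $\psi\circ\pi$ respects $G^{\min}_\pi$.
2. If $\pi$ maps $\{0,1\}^{\mathbb X}$ into $\{0,1\}$, then two variables are adjacent in $G^{\min}_\pi$ exactly when they occur together in a monomial of the real multilinear polynomial of $\pi$.

*Proof.* Part 1 follows from Property 1. For part 2, a Boolean function of two bits depends on both exactly when its real mixed difference is non-zero. ∎

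**Example 2** The polynomial
$$p+a(1-p-q)+b(q-p)$$
equals $p$, $1-q$, $q$, $1-p$ for $(a,b)=(0,0),(1,0),(0,1),(1,1)$ respectively. It is therefore a distribution, and its network is the cycle $a,p,b,q$. Up to renaming variables and values, this is Moussouris's example.

The pattern of this example is unavoidable, whatever the frames.

**Property 3** Let $g(a,b,p,q)$ depend on its four variables. Suppose that each $ab$-plane and each $pq$-plane depends on at most one variable. Then there are values $p^0,p^1,q^0,q^1$ such that the $ab$-plane is

- a non-constant function of $a$ at $(p^0,q^0)$ and at $(p^1,q^1)$;
- a non-constant function of $b$ at $(p^1,q^0)$ and at $(p^0,q^1)$.

*Proof.* Say that a pair of values of $(p,q)$ has *type* $a$, or type $b$, if its $ab$-plane depends on that variable. Both types occur.

Suppose that no two pairs of different types share a coordinate. Take one pair of each type, with planes $\mu(a)$ and $\nu(b)$. The other two corners of the rectangle they span have constant planes $\gamma$ and $\gamma'$. In any $pq$-plane, the two diagonals of a rectangle carry the same multiset of values. Hence $\{\mu(a),\nu(b)\}=\{\gamma,\gamma'\}$ as multisets for all $a,b$. This is impossible, because $\mu$ is not constant.

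By the symmetry between $p$ and $q$, we may thus assume
$$g(a,b,p^0,q^0)=\mu(a),\qquad g(a,b,p^1,q^0)=\nu(b),$$
with $\mu$ and $\nu$ non-constant. Choose $(a',b')$ whose $pq$-plane is a non-constant function of $q$. Its value at $q^0$ is $\gamma=\mu(a')=\nu(b')$. Choose $q^1$ where its value is different from $\gamma$.

If $\nu(b'')\ne\gamma$, the plane at $(a',b'')$ depends on $p$, hence not on $q$. So
$$g(a',b'',p^0,q^1)=\gamma\neq g(a',b',p^0,q^1),$$
and $(p^0,q^1)$ has type $b$. In the same way, a value $a''$ with $\mu(a'')\neq\gamma$ shows that $(p^1,q^1)$ has type $a$. ∎

## 4 Minimum operator

**Theorem 1** Deciding whether a given graph equals $G^{\min}_\pi$ for some distribution $\pi$ on finite frames is NEXPTIME-complete under polynomial-time many-one reductions. This remains true if the frames must be binary, if $\pi$ must take its values in $\{0,1\}$, or both.

The reduction uses four-cycles to define sets of points that respect the graph and contain two prescribed sub-cubes. Some of these sets must be disjoint, and keeping them apart forces a choice. This choice is made anew in each of exponentially many contexts, and the graph controls what it may depend on.

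### 4.1 A hard problem

An *instance* consists of the following data.

- A graph $\Gamma$ whose vertex set $D$ is partitioned into non-empty independent sets $D_1,\dots,D_m$.
- Subsets $Z_1,\dots,Z_m$ of a set $Z=\{z_1,\dots,z_n\}$ of bits, with $1\le n\le m$. For $j\le n$ we require $D_j=\{d_{j0},d_{j1}\}$ and $Z_j=\{z_j\}$.

A *solution* is a family of maps $\lambda_i:\{0,1\}^Z\to D_i$ such that

- $\lambda_i$ depends only on the bits in $Z_i$;
- $\lambda_j(z)=d_{j,z_j}$ for $j\le n$;
- $\{\lambda_1(z),\dots,\lambda_m(z)\}$ is a clique of $\Gamma$ for every $z$.

The solution is *full* if each $\lambda_i$ depends on every bit in $Z_i$.

**Property 4** It is NEXPTIME-hard to distinguish instances with a full solution from instances with no solution.

*Proof.* A dependency quantified Boolean formula has universal variables $z_1,\dots,z_n$, and existential variables that are each allowed to depend on a prescribed subset of $Z$. Deciding its truth is NEXPTIME-complete (PETERSON, REIF & AZHAR (2001)). Using auxiliary variables that depend on all of $Z$, we may assume that its matrix is a conjunction of non-empty clauses.

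Create a part for each variable, made of its two literals and carrying its dependency set (the set $\{z_j\}$ for $z_j$). Create a part for each clause, made of its literals and carrying the set $Z$. Join vertices of different parts unless they are opposite literals. A solution exists exactly when the formula is true.

Finally, replace each vertex of each $D_i$ with $i>n$ by two non-adjacent twins. Solvability is unchanged. Selecting the twin according to the parity of the bits in $Z_i$ makes any solution full. ∎

### 4.2 The graph

We associate with an instance a graph $G$ with three kinds of vertices.

**Core variables.** These are the bits $z_j$, two variables $r_d,r'_d$ for each $d\in D$, and two variables $s_i,s'_i$ for $1\le i\le m$. Any two of them are adjacent, except for

- $s_i$ and $s'_j$, for all $i,j$;
- $r_d$ and $r'_e$, when $d\ne e$ and $d,e$ are not adjacent in $\Gamma$.

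Put $R_i=\{r_d:d\in D_i\}$, $R=\bigcup_i R_i$ and $S=\{s_1,\dots,s_m\}$. Define $R'_i,R',S'$ likewise.

**Switches.** The *keys* are the edges of the core, together with the symbols $a_i,b_i$ ($0\le i\le m$) and $w_{j\varepsilon}$ ($1\le j\le n$, $\varepsilon\in\{0,1\}$). We declare $a_i$ and $b_i$ *linked*. We also link each of $a_0,b_0$ to every other symbol, but not to the edges.

For each unordered pair of distinct keys $k,k'$ that are not linked, there is a switch $y_{kk'}$. Switches are adjacent to each other and to all the core variables. Let $Y$ be the set of switches, and $Y_k$ the set of those indexed by $k$. Linked keys have disjoint sets $Y_k$.

Put $Z_0=Z$ and, for $1\le i\le m$,
$$\begin{aligned}K_0&=R\cup S'\cup Y_{a_0},& L_0&=R'\cup S\cup Y_{b_0},\\ K_i&=R_i\cup\{s_i\}\cup Y_{a_i},& L_i&=R'_i\cup\{s'_i\}\cup Y_{b_i}.\end{aligned}$$
For each $i\ge0$, the sets $K_i$ and $L_i$ are disjoint cliques.

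**Outer variables.** These are $a_i,b_i,p_i,q_i$ for $0\le i\le m$, and the $w_{j\varepsilon}$. Their neighbourhoods are
$$\begin{aligned}N(a_i)&=K_i\cup\{p_i,q_i\},& N(q_i)&=K_i\cup L_i\cup\{a_i,b_i\},\\ N(b_i)&=L_i\cup\{p_i,q_i\},& N(p_i)&=K_i\cup L_i\cup\{a_i,b_i\}\cup Z_i,\end{aligned}$$
$$N(w_{j\varepsilon})=\{z_j,r_d,r'_d\}\cup Y_{w_{j\varepsilon}},\quad\text{where } d=d_{j\varepsilon}.$$

The graph $G$ is computable in polynomial time.

### 4.3 From a solution to a distribution

**Property 5** If the instance has a full solution, then $G=G^{\min}_\pi$ for some $\{0,1\}$-valued distribution on binary frames.

*Proof.* Write $\bar v=1-v$, and let $[\,\cdot\,]$ denote an indicator. Assign one value of the switch $y_{kk'}$ to $k$ and the other to $k'$. Let $U_k$ be the indicator that all the switches in $Y_k$ take the value assigned to $k$. Then $U_kU_{k'}=0$ for distinct keys that are not linked.

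On Boolean arguments, the polynomial
$$\delta(\rho,\rho',\sigma,\sigma')=\rho\rho'+\rho(1-\rho')\sigma+(1-\rho)\rho'\sigma'$$
equals $\rho\rho'\vee\rho\sigma\vee\rho'\sigma'$. Define, with $1\le i\le m$,
$$\theta_0=\delta\Big(U_{a_0}\prod_i r_{\lambda_i(z)},\;U_{b_0}\prod_i r'_{\lambda_i(z)},\;\prod_i s'_i,\;\prod_i s_i\Big),$$
$$\theta_i=\delta\big(U_{a_i}\bar r_{\lambda_i(z)},\;U_{b_i}\bar r'_{\lambda_i(z)},\;\bar s_i,\;\bar s'_i\big),$$
$$\alpha_0=U_{a_0}\prod_{v\in R\cup S'}v,\qquad \beta_0=U_{b_0}\prod_{v\in R'\cup S}v,$$
$$\alpha_i=U_{a_i}\bar s_i\prod_{v\in R_i}\bar v,\qquad \beta_i=U_{b_i}\bar s'_i\prod_{v\in R'_i}\bar v.$$
For all $i\geq 0$ we have $\alpha_i,\beta_i\le\theta_i\le U_{a_i}\vee U_{b_i}$.

For each edge $uv$ of the core, choose an assignment $y^{uv}$ of all the switches for which $U_{uv}=1$. Let $\pi$ be the sum of all the following terms:
$$\begin{aligned}f_i&=\theta_ip_i+\alpha_ia_i(1-p_i-q_i)+\beta_ib_i(q_i-p_i)&&(0\le i\le m),\\ g_{j\varepsilon}&=w_{j\varepsilon}\,U_{w_{j\varepsilon}}\,[z_j=\varepsilon]\,\bar r_d\,\bar r'_d&&(d=d_{j\varepsilon}),\\ h_{uv}&=u\,v\,[Y=y^{uv}].\end{aligned}$$

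*The sum takes values in $\{0,1\}$.* Where $\theta_i=0$, the term $f_i$ vanishes. Where $\theta_i=1$, it is the polynomial of Example 2 evaluated at $(\alpha_ia_i,\beta_ib_i,p_i,q_i)$. So each term is Boolean, and it suffices to show that the terms have disjoint supports.

The switches ensure this, except for $f_0$ against $f_i$ and for $f_0$ against $g_{j\varepsilon}$. Let $i\ge1$ and $d=\lambda_i(z)$.

- If $\theta_0=1$, one of the pairs $(r_d,r'_d)$, $(r_d,s'_i)$, $(r'_d,s_i)$ equals $(1,1)$.
- If $\theta_i=1$, one of the pairs $(r_d,r'_d)$, $(r_d,s_i)$, $(r'_d,s'_i)$ equals $(0,0)$.

Each pair in the first list shares a variable with each pair in the second, so $\theta_0\theta_i=0$. If $g_{j\varepsilon}=1$, then $r_d=r'_d=0$ for $d=\lambda_j(z)$, so $\theta_0=0$.

*Every monomial is a clique of $G$.* Expand $\theta_i$ as a sum over the assignments of $Z_i$. For each assignment, each of the three products in $\delta$ involves only

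- switches of $K_i\cup L_i$;
- variables $r_d,r'_d$ with $d$ ranging over a clique of $\Gamma$;
- variables of at most one of $S$ and $S'$.

Together with $Z_i$ and $p_i$, these form a clique. The claim is immediate for the remaining products.

*Every edge of $G$ lies in a monomial.* The monomial $Y\cup\{u,v\}$ occurs in $h_{uv}$ and in no other term. These monomials cover all the edges between core variables and switches, and within each of the two sets.

An outer variable occurs in only one term. The monomials
$$K_i\cup\{a_i,p_i\},\quad K_i\cup\{a_i,q_i\},\quad L_i\cup\{b_i,p_i\},\quad L_i\cup\{b_i,q_i\},\quad N(w_{j\varepsilon})\cup\{w_{j\varepsilon}\}$$
have coefficient $\pm1$. Only the edges between $p_i$ and $Z_i$ remain. Since the solution is full, $\theta_i$ depends on every bit of $Z_i$, including when $i=0$. These edges are thus covered by monomials of $\theta_ip_i$, which contain neither $a_i$ nor $b_i$ and so do not cancel.

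In particular $\pi\ne0$, so $\pi$ is a distribution. Property 2 gives $G^{\min}_\pi=G$. ∎

### 4.4 From a distribution to a solution

In this subsection, $\pi$ is any distribution on any finite frames with $G^{\min}_\pi=G$.

**Property 6** For $0\le i\le m$ there are assignments $\kappa_i$ of $K_i$ and $\ell_i$ of $L_i$, and functions $\vartheta_i:\Omega_{\mathbb X}\to\mathbb F_2$, such that

1. $\vartheta_i$ respects $G$ and depends only on $K_i\cup L_i\cup Z_i$;
2. $\vartheta_i(x)=1$ whenever $x_{K_i}=\kappa_i$ or $x_{L_i}=\ell_i$;
3. $\vartheta_0\vartheta_i=0$ for $i\ge1$, and $\vartheta_0$ vanishes wherever some $w_{j\varepsilon}$ is active.

*Proof.* We omit the index $i$. Take a point $x$ where $a$ and $p$ are both active, and put $\kappa=x_K$.

Let $x'$ agree with $x$ on $K\cup\{q\}$. By Property 1, the $ap$-planes through $x$ and $x'$ have the same non-constant $a$-lines, at the same values of $p$. Hence the plane through $x'$ depends on $a$. It also depends on $p$: otherwise all its $a$-lines would be one non-constant function, and the same would hold for the plane through $x$.

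Define $\ell$ in the same way from the edge $bq$. Now fix all the variables other than $a,b,p,q$, giving $K$ and $L$ the values $\kappa$ and $\ell$. This is possible because $K\cap L=\emptyset$. The resulting function $g$ depends on its four variables, so Property 3 provides values $p^0,p^1,q^0,q^1$.

Choose $a^*,b^*$ such that $\gamma_0=g(a^*,b^*,p^0,q^0)$ and $\gamma_1=g(a^*,b^*,p^1,q^0)$ are different. The $pq$-plane at $(a^*,b^*)$ then depends on $p$ alone, so $g(a^*,b^*,p^j,q^k)=\gamma_j$. Choose $\psi:[0,1]\to\mathbb F_2$ with $\psi(\gamma_0)\ne\psi(\gamma_1)$.

Let $F_{jk}$ be the function $\psi\circ\pi$ with $(a,b,p,q)$ replaced by $(a^*,b^*,p^j,q^k)$. Put
$$\vartheta=F_{00}+F_{11}=F_{10}+F_{01}.$$
The two expressions agree because $p$ and $q$ are not adjacent.

The function $\vartheta$ respects $G$ by Property 2. We also have
$$\vartheta=(F_{00}+F_{10})+(F_{10}+F_{11}),\tag{$*$}$$
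which is a difference in $p$ plus a difference in $q$. So $\vartheta$ depends only on the neighbours of $p$ and $q$ other than $a,b$. This proves 1.

If $x_K=\kappa$, Property 1 shows that the $a$-lines at $(p^0,q^0)$ and $(p^1,q^1)$ are those of $g$. Hence $F_{00}+F_{11}=\psi(\gamma_0)+\psi(\gamma_1)=1$. If $x_L=\ell$, the $b$-lines give $F_{10}+F_{01}=1$ in the same way. This proves 2.

For 3, we may give every $a_i,b_i$ its starred value. This changes neither the functions $\vartheta_i$ nor the activity of the $w_{j\varepsilon}$. By $(*)$ and Property 1, $p_i$ or $q_i$ is then active wherever $\vartheta_i=1$. But $p_0$ and $q_0$ are not adjacent to $p_i$ or $q_i$ for $i\ge1$, nor to any $w_{j\varepsilon}$, so they are never active together with these variables. ∎

**Property 7** The instance has a solution.

*Proof.* Each variable of $R\cup R'\cup S\cup S'$ receives one value from $\kappa_0$ or $\ell_0$, which we name 1. It receives another from $\kappa_i$ or $\ell_i$, for a unique $i\ge1$, which we name 0. For each $j$ and $\varepsilon$, choose a point $x^{j\varepsilon}$ where $w_{j\varepsilon}$ is active, and name its $z_j$-coordinate $\varepsilon$.

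In each $\vartheta_i$, fix the switches as in $\kappa_i$ and $\ell_i$. The switches of $\vartheta_0$ are disjoint from those of $\vartheta_i$ for $i\geq1$, so the relation $\vartheta_0\vartheta_i=0$ is preserved.

Fix $z\in\{0,1\}^Z$ and set all of $S\cup S'$ to 0. Then $\vartheta_0$ becomes a polynomial $P$ over $\mathbb F_2$ in $R\cup R'$. For $i\ge1$, the function $1+\vartheta_i$ becomes a polynomial $Q_i$ in $R_i\cup R'_i$. All their monomials are cliques, and $P\le Q_i$ pointwise, where $0<1$. Moreover, $Q_i$ depends on $z$ only through $Z_i$.

*Step 1: the form of $Q_i$.* By part 2 of Property 6, $Q_i$ vanishes when $R_i=0$ and when $R'_i=0$. Each of its monomials therefore meets both sets. As $D_i$ is independent in $\Gamma$, the only such cliques are the pairs $\{r_d,r'_d\}$. Hence
$$Q_i=\sum_{d\in J_i}r_dr'_d$$
for a set $J_i\subseteq D_i$ that depends only on the bits in $Z_i$.

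*Step 2: $P$ equals 1 at the all-ones point.* Set $R$ and $R'$ to 1, and let $S$ and $S'$ vary. No edge joins $S$ to $S'$, so $\vartheta_0$ is a function of $S$ plus a function of $S'$. By part 2 of Property 6, it equals 1 at $(S,S')=(1,1)$, $(1,0)$ and $(0,1)$. Its value at $(0,0)$ is the sum of these three values, which is 1.

*Step 3: $P=Q_1\cdots Q_m$.* Fix the variables outside $R_i\cup R'_i$, and let $P'$ be the resulting restriction of $P$. Since $P'\le Q_i$, the argument of Step 1 gives $P'=\sum_{d\in J'}r_dr'_d$ for some $J'\subseteq D_i$.

Evaluating at the indicator vector of $\{r_d,r'_d\}$ shows that $J'\subseteq J_i$. If we had $d\in J'$ and $e\in J_i\setminus J'$, the indicator vector of $\{r_d,r'_d,r_e,r'_e\}$ would give $P'=1$ and $Q_i=0$. So $P'$ is either 0 or $Q_i$.

Starting from the all-ones point and changing one block $R_i\cup R'_i$ at a time, we find that $P=1$ wherever all the $Q_i$ equal 1. Thus $P=Q_1\cdots Q_m$, and no $J_i$ is empty.

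It follows that for every choice of $d_i\in J_i$, the product $\prod_i r_{d_i}r'_{d_i}$ is a monomial of $P$, hence a clique of $G$. So $\{d_1,\dots,d_m\}$ is a clique of $\Gamma$.

*Step 4: the universal bits.* Let $j\le n$, $\varepsilon=z_j$, $d=d_{j\varepsilon}$ and $e=d_{j,1-\varepsilon}$. Suppose that $e\in J_j$. By Step 3, $\Delta_{r_e}\Delta_{r'_e}\vartheta_0$ equals 1 at some point with the given $z$.

This double difference does not depend on $r_d$, which is not adjacent to $r'_e$. It does not depend on $r'_d$, which is not adjacent to $r_e$. Nor does it depend on $Y_{w_{j\varepsilon}}$, which is disjoint from $K_0\cup L_0$. Give these variables their values in $x^{j\varepsilon}$.

The four points of the double difference now agree with $x^{j\varepsilon}$ on $N(w_{j\varepsilon})$, so $w_{j\varepsilon}$ is active at each of them. Yet $\vartheta_0=1$ at one of them, contrary to Property 6. Hence $J_j=\{d_{j,z_j}\}$.

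Taking for $\lambda_i(z)$ the first element of $J_i$, in a fixed order of $D$, gives a solution. ∎

### 4.5 Proof of Theorem 1

Properties 4, 5 and 7 give hardness for all the variants at once.

For membership, let $G=G^{\min}_\pi$ have $M$ vertices. We may assume that it has an edge. By Property 1, each edge is witnessed by a point and two further points, each differing from it in one coordinate. Restrict the frames to the values used by these witnesses. At most $M^2$ values remain in each frame, and no edge is lost or created.

By Property 1 again, only the equalities between degrees matter, so the restricted function can be relabelled and normalised. It has at most $M^{2M}$ entries. It can thus be guessed and checked in exponential time, together with any of the additional requirements. ∎

**Remark.** Since NP $\neq$ NEXPTIME, the class of min-based networks is not in NP. It is not in co-NP either: otherwise NEXPTIME would equal co-NP and EXPTIME, would be closed under complement, and so would equal NP.

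**Remark.** By Property 2, Theorem 1 can be stated without possibility theory. It is NEXPTIME-complete to decide whether a graph records exactly the pairs of variables occurring together in the real polynomial of some Boolean function.

### 4.6 Perfect maps

If the graph must display *all* the independences, very few graphs remain.

**Theorem 2** A graph is a perfect map of $I^{\min}_\pi$ for some $\pi$ if and only if its non-isolated vertices, with at most one exception, form a clique.

*Proof.* Let $G$ be a perfect map of $I_\pi^{\min}$, and let $F$ be the $\mathbb F_2$-valued indicator of $\{\pi=1\}$. Take a maximal set $T$ of variables such that, for some choice of values, the iterated difference $\Delta_TF$ is not identically zero. The empty set qualifies, so $T$ exists. By Property 2 it is a clique, and by maximality $\Delta_TF$ is constantly 1.

Suppose that two non-isolated vertices $u,v$ lie outside $T$. By Example 1 they are connected, so they are not independent given $\emptyset$. Hence $\pi_{\{u,v\}}$ takes some value below 1. Fixing $u$ and $v$ accordingly makes $F$ vanish, and therefore $\Delta_TF$ too. This is a contradiction.

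Conversely, give the isolated vertices one-element frames and ignore them. If the graph has an edge, what remains is a clique $K$ and a vertex $v$ with $\emptyset\ne N(v)\subseteq K$. On binary frames, put
$$\pi(x)=\begin{cases}1&\text{if }x_K=0,\\ 1/2&\text{if }x_{N(v)}\ne0\text{ and }x_v=1,\\ 0&\text{otherwise.}\end{cases}$$
The variable $v$ is active only where $x_{N(v)}\neq0$, and no variable of $K\setminus N(v)$ is active there. So $G^{\min}_\pi$ is a subgraph of $G$, and separation in $G$ implies independence.

For the other direction, by decomposition it suffices to consider two variables not separated by a set $C$. Let $T$ consist of $C$ and these two variables. We show that they are active at a common point of $\pi_T$.

If both lie in $K$, the zero point will do. Otherwise they are $v$ and some $u\in K$, and either $u\in N(v)$ or $N(v)\not\subseteq T$. Take $x_u=x_v=1$ and all other coordinates 0. There $\pi_T=1/2$. Changing $x_u$ gives 1, and changing $x_v$ gives 0. ∎

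## 5 Lukasiewicz-like and product-like T-norms

With these conjunctions every graph is a network, but the difficulty returns when the number of degrees is bounded.

**Theorem 3**

1. For every conjunction $c$, it is NEXPTIME-complete to decide whether a graph equals $G^c_\pi$ for some $\pi$ taking at most two values.
2. If $c$ is Lukasiewicz-like or product-like, every graph equals $G^c_\pi$ for some $\pi$ on binary frames.
3. For such $c$ and each fixed $t\ge2$, it is NEXPTIME-hard to decide whether a graph equals $G^c_\pi$ for some $\pi$ taking at most $t$ values.

*Proof.* 1. Suppose that $\pi$ takes its values in $\{\gamma,1\}$. Then $\pi_{A|B}$ equals 1 where $\pi_{A\cup B}=\pi_B$, and equals $\gamma$ elsewhere, whatever $c$ is. So $G^c_\pi=G^{\min}_\pi$, and Theorem 1 applies, since the value of $\gamma<1$ is irrelevant by Property 1.

2. By (F2), $u$ and $v$ are non-adjacent exactly when every $uv$-plane of $h$ is a function of $u$ plus a function of $v$. Take for $h$ the sum of $x_ux_v$ over the edges, rescaled by an increasing affine map so that it corresponds to a distribution.

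3. By part 1 we may assume $t\ge3$. Let $G$ be the graph of section 4.2, and let $G'$ be its disjoint union with $t-2$ new edges. If the instance has a full solution, add the products $x_ux_v$ for the new edges to the function of Property 5, and rescale as above. This gives a distribution with $t$ values and network $G'$.

Conversely, let $G'=G^c_\pi$, where $\pi$ takes at most $t$ values. We first show that $\pi>0$ in the product-like case. Let $A$ be the vertex set of $G$ and $B$ its complement. By (F3), $(A,B,\emptyset)\in I^c_\pi$, so $\pi=c(\pi_A,\pi_B)$. If $\pi$ had a zero, then so would one of these marginals, say $\pi_B(x_B)=0$. Then $\pi_A=\pi_{A|B}(\cdot,x_B)=1$, so $\pi$ would not depend on $A$. This is impossible, because both $A$ and $B$ contain an edge.

So (F2) applies in both cases. It shows that $h$ is a function $h_G$ of the vertices of $G$ plus one function for each new edge, and none of these summands is constant.

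A sum of finite sets of reals of sizes $n_1,n_2,\dots$ has at least $1+\sum(n_i-1)$ elements. Hence $h_G$ takes exactly two values. A two-valued plane is additive exactly when it depends on at most one variable. After relabelling its values as 0 and 1, $h_G$ is therefore a distribution with min-based network $G$. By Property 7, the instance has a solution. ∎

## 6 Conclusion

The graphoid properties attach a Markov network to every possibility distribution, for each of Fonck's three types of conjunction. The converse depends strongly on the conjunction.

With a Lukasiewicz-like or product-like T-norm any graph can be used, provided that enough degrees are available. With the minimum operator, deciding whether a proposed graph is the network of any distribution is NEXPTIME-complete. The only perfect maps are then cliques with at most one additional vertex, together with isolated vertices.

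These results concern undirected networks. The corresponding recognition problem for directed inference networks is not settled here.

## References

- F. BRIDOUX, M. GADOULEAU, D. C. KUTNER & A. RICHARD (2026). Period Piece: NEXPTIME-complete problems on digraphs via Boolean network dynamics. arXiv:2610.16561.
- P. FONCK (1994). Conditional independence in possibility theory. *Proc. 10th Conference on Uncertainty in Artificial Intelligence*, 221–226. arXiv:1302.6806.
- D. GEIGER & J. PEARL (1993). Logical and algorithmic properties of conditional independence and graphical models. *Annals of Statistics* 21, 2001–2021.
- C. T. LI (2022). Undecidability of network coding, conditional information inequalities, and conditional independence implication. arXiv:2205.11461.
- J. MOUSSOURIS (1974). Gibbs and Markov random systems with constraints. *Journal of Statistical Physics* 10, 11–33.
- J. PEARL & A. PAZ (1987). Graphoids: a graph-based logic for reasoning about relevance relations. *Advances in Artificial Intelligence II*, North-Holland, 357–363.
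- G. PETERSON, J. REIF & S. AZHAR (2001). Lower bounds for multiplayer noncooperative games of incomplete information. *Computers and Mathematics with Applications* 41, 957–992.
- S. SHTRAKOV & I. DAMYANOV (2015). On the complexity of finite valued functions. arXiv:1501.00265.
- M. STUDENÝ (1993). Formal properties of conditional independence in different calculi of AI. *Proc. ECSQARU'93*, Lecture Notes in Computer Science 747.
- J. VEJNAROVÁ (2000). Conditional independence and Markov properties in possibility theory. *Proc. 16th Conference on Uncertainty in Artificial Intelligence*. arXiv:1301.3900.
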